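\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\gen}{\mathsf{g}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Harmonic measure determines the order of finite convergence of the moment-SOS hierarchy in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order at which the moment-SOS hierarchy becomes exact for all objectives, for every polynomial description of a compact union of intervals and for every smooth compact real curve. Up to factors polynomial in the degrees and the genus, the excess over the minimal order is the reciprocal of an explicit harmonic measure. For a univariate algebraic family with $m$ connected components, the order grows like $\eps^{-\alpha}\log^{\beta}(1/\eps)$ with $\alpha$ rational and $\beta\in\{0,\dots,m\}$, and $\beta=m$ occurs. For curves, we obtain a sharp effective form of Scheiderer's stability theorem.
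\end{abstract}

\section{Introduction}

The moment-SOS (sum of squares) hierarchy \cite{l01} bounds the value of a polynomial optimization problem (POP) by semidefinite relaxations of increasing order. Generically, some relaxation is exact \cite{nie14}. Dimension one is special, because a single order can then be exact for \emph{all} objectives of a given degree. This holds for compact unions of intervals when every endpoint is a simple root of some constraint \cite[Chapter 9]{marshall08}. It holds for smooth compact real curves by theorems of Scheiderer \cite{sch03,sch18}, on which his proof of the Helton--Nie conjecture in the plane rests.

These results do not say what the order is. The proof in \cite{sch18} goes through non-Archimedean real closed fields and gives no explicit bound. In genus one, Scheiderer \cite{sch11} obtained estimates and showed, with Markov's inequality, that the order is unbounded when the curve degenerates. On the line, Henrion, Le Franc and Magron \cite{hlm} proved that the order for
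\begin{equation}\label{eq:hlm}
\min_{x\in\R}\ x\quad\text{s.t.}\quad 1-x^2\ge0,\quad x+(1-\eps)x^2\ge0
\end{equation}
is comparable to $\log(1/\eps)$. They asked how the order depends on the description of the feasible set, and how bad it can be when the number of connected components grows.

Recent work gives sharp asymptotic convergence rates, in one variable \cite{hs26} and in general \cite{bgh26}. Upper bounds on the exact order, in terms of quantitative optimality conditions at the minimizers, are proved in \cite{exact26}, and related conjectures are made in \cite{bk26}. Here we make no assumption on the minimizers, and we prove upper and lower bounds that match, up to polynomial factors, for each individual set of constraints.

The answer can be stated with a Brownian motion in the complex domain, started at infinity and stopped on the feasible set. The order is the reciprocal of the probability that it visits the least accessible defect of the description. The main results are the following.
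\begin{itemize}
\item For any univariate constraints defining a compact union of intervals, the defects are explicit intervals read off from the complex roots of the constraints (Theorem~\ref{th:line}).
\item In one-parameter algebraic families, the order grows like a rational power of $1/\eps$ times at most one logarithm per connected component. An extension of \eqref{eq:hlm} with $m$ components has order comparable to $\log^m(1/\eps)$ (Theorem~\ref{th:family}).
\item For a smooth curve of any genus, the defects are the homologically nontrivial loops in the quotient of the complex curve by conjugation (Theorem~\ref{th:curve}).
\end{itemize}

\section{POP setting}

We write $X\lesssim Y$ when $X\le cY$, and $X\asymp Y$ when also $Y\lesssim X$. The constant $c$ is absolute, except in Section~\ref{sec:family}. We use standard potential theory as in \cite{ransford,st97}.

\subsection{Unions of intervals}

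Let $S=\{g_1,\dots,g_k\}\subset\R[x]$ consist of nonconstant polynomials, and put $g_0=1$ and $N=\sum_j\deg g_j$. We assume that $K=\{x\in\R: g_j(x)\ge0\ \forall j\}$ is a union of $m\ge1$ disjoint compact intervals $[a_1,b_1]<\dots<[a_m,b_m]$ of positive length. Then $2m\le N$. Let $\cM(S)_{2d}$ be the cone of sums $\sum_{j\ge0}s_jg_j$ with $s_j$ SOS and $\deg s_jg_j\le 2d$. It is closed \cite[Lemma 4.1.4]{marshall08}, so the relaxation of order $d$ for $\min_Kf$ is exact if and only if $f-\min_K f\in\cM(S)_{2d}$.

The \emph{excess order} $r(S)$ is the least integer $r\ge0$ such that, for every $d$ and every objective of degree at most $2d$, the relaxation of order $d+r$ is exact. It is $\infty$ if there is no such integer.

For a finite union of intervals $E$, let $\mu_E$ be its equilibrium measure and $G_E$ its Green function with pole at infinity. For a compact interval $I$ put
\[
\omega(I)=\mu_{K\cup I}(I),
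\]
and put $\omega(\R)=1$. This is the probability that a planar Brownian motion coming from infinity hits $I$ no later than $K$. In particular it increases with $I$. We write $tI$ for the dilation of $I$ by the factor $t$ about its center.

Let $\cF$ be the finite set of nonconstant polynomials with leading coefficient $\pm1$ that are nonnegative on $K$ and whose roots are simple and are endpoints of $K$. For $f\in\cF$ and $a\in\R$ define
\[
h_j=\frac{fg_j}{\gcd(f,g_j)^2},\qquad
\rho_f(a)=\max_{j\ge1,\ h_j(a)>0}\operatorname{dist}\big(a,\{z\in\C:h_j(z)=0\}\big).
\]
An empty maximum is $0$, and the distance to the empty set is $\infty$. Let $I_f(a)=[a-\rho_f(a),a+\rho_f(a)]$ and
\begin{equation}\label{eq:kS}
\kappa(S)=\inf\{\omega(I_f(a)):\ f\in\cF,\ f(a)\le0\}.
\end{equation}

\subsection{Nested components}

Take $[a_1,b_1]=[0,1]$ and $[a_i,b_i]=[\eps^{1-i},2\eps^{1-i}]$ for $2\le i\le m$, with $0<\eps<1/2$. The quadratic POP
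\begin{equation}\label{eq:nested}
\begin{array}{rl}
\min_{x\in\R}&x\\
\mathrm{s.t.}&(1+x)(b_m-x)\ge0\\
&x+(1-\eps)x^2\ge0\\
&(x-b_i)(x-a_{i+1})\ge0,\quad 1\le i<m,
\end{array}
\end{equation}
has feasible set $\bigcup_i[a_i,b_i]$, and it reduces to \eqref{eq:hlm} when $m=1$. Relaxation orders are invariant under affine changes of variable, so the size of the feasible set plays no role.

\subsection{Curves}

Let $C$ be a smooth, geometrically connected projective real curve of genus $\gen\ge1$. We view it as a compact Riemann surface with a conjugation $\sigma$, whose fixed set $\Gamma$ is assumed nonempty. For a meromorphic function put $f^*(z)=\overline{f(\sigma z)}$, and call $f$ real if $f^*=f$.

Let $P=\sum_p n_p\,p$ be an effective $\sigma$-invariant divisor of degree $e>0$, disjoint from $\Gamma$. We call its points \emph{poles}. Let $\cA_d$ be the space of real meromorphic functions with polar divisor at most $dP$, and let $\Sigma_d$ be the closed cone of sums of squares of elements of $\cA_d$. The \emph{excess order} $r(C,P)$ is the least $r\geq0$ such that, for all $d$, every $f\in\cA_{2d}$ that is nonnegative on $\Gamma$ lies in $\Sigma_{d+r}$.

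If $C$ is embedded in projective space and $P$ is its section by the hyperplane at infinity, then $\cA_d$ consists of the restrictions of polynomials of degree at most $d$ as soon as $d\ge e$. For plane curves this holds for all $d$. So $r(C,P)$ again measures the order of exactness, now for POPs on $\Gamma$.

Let $\Omega=C\setminus\Gamma$, let $G_\Omega(z,w)$ be its Green kernel, and put $G=\sum_pn_pG_\Omega(\cdot,p)$, extended by zero on $\Gamma$. For a compact set $W\subset\Omega$ without poles, let $v_W(z)$ be the probability that a Brownian motion from $z$ hits $W$ before $\Gamma$. Then $v_W=\int G_\Omega(\cdot,w)\,d\lambda_W(w)$, where $\lambda_W$ is the capacitary measure of $W$. We set
\begin{equation}\label{eq:omega}
\omega(W)=\sum_pn_pv_W(p)=\int G\,d\lambda_W .
\end{equation}
The quotient $C/\sigma$ is a compact surface with boundary $\Gamma$, possibly non-orientable. Let $X=\Omega/\sigma$ be its interior. For a piecewise smooth loop $\gamma$ in $X$ avoiding the poles, $\omega(\gamma)$ denotes $\omega$ of its preimage in $\Omega$. Define
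\begin{equation}\label{eq:kC}
\kappa(C,P)=\min\big\{1,\ \inf\{\omega(\gamma):\ [\gamma]\ne0\text{ in }H_1(X;\Z/2)\}\big\}.
\end{equation}
This number is positive. Indeed, fix a cycle $\gamma_0$ in each of the finitely many nonzero classes. If $\gamma$ is homologous to $\gamma_0$, all paths from a given pole to $\Gamma$ that avoid $\gamma$ meet $\gamma_0$ with the same parity. By Lefschetz duality, a Brownian path has each parity with positive probability.

\section{Analysis}

The two upper bounds follow the same plan. A linear functional that witnesses inexactness is a quadrature rule in which all but a few nodes are feasible and have positive weight. It is then enough to construct a certificate that lies below the objective on the feasible set and behaves correctly at the few other nodes. For the lower bounds, we divide a certificate by a suitable objective. This gives functions that are bounded on the feasible set and must oscillate on a set of small harmonic measure.

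Both constructions use the following polynomial.

\begin{lemma}\label{le:flat}
For $B\ge1$ there is an odd real polynomial $\Theta_B$ of degree $\lesssim B$ such that $\Theta_B(1)=1$ and $|\Theta_B(t)|\le\min\{1,2|t|\}$ on $[-B,B]$.
\end{lemma}
\begin{proof}
Take $\sin\big(n\arcsin(t\sin\frac{\pi}{2n})\big)$, where $n$ is the least odd integer with $n\ge\pi B/2$.
\end{proof}

\subsection{Unions of intervals}

\begin{theorem}\label{th:line}
For every $S$ as above, with the convention $1/0=\infty$,
\[
\frac{1}{k\,\kappa(S)}\ \lesssim\ 1+r(S)\ \lesssim\ \frac{N^8}{\kappa(S)} .
\]
The lower bound already holds for objectives of degree at most $2m$.
\end{theorem}

The upper bound is Proposition~\ref{pr:lineup}, and the lower bound follows from Proposition~\ref{pr:linelow}. We first collect some estimates.

\begin{lemma}\label{le:pot}
Let $E\subset\R$ be a finite union of compact intervals of positive length, and let $I=[a-\rho,a+\rho]$ with $\rho>0$.
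\begin{enumerate}
\item[(i)] One has $G_E(z)\lesssim G_E(a+i\rho)$ for $|z-a|\le2\rho$, and $\mu_E(I)\lesssim G_E(a+i\rho)$.
\item[(ii)] If $I\subset E$, then $\mu_E(I)\asymp G_E(a+i\rho)$, and $\mu_E$ has density $\asymp\mu_E(I)/\rho$ on $\frac12I$.
\item[(iii)] If $T\in\R[x]$ has degree at most $n$ and $|T|\le1$ on $E$, then $|\Im T|\le\sinh(nG_E)$ on $\C$. If $I\subset E$,then $|T'|\lesssim n\mu_E(I)/\rho$ on $\frac12I$.
\item[(iv)] One has $\omega(5I)\lesssim\omega(I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Up to a constant, $G_E(z)=\int\log|z-t|\,d\mu_E(t)$, so $G_E$ increases with $|\Im z|$. Harnack's inequality in the upper half-plane gives the first part of (i), and Jensen's formula gives the second.

Inside $I\subset E$, the density of $\mu_E$ is $\pi^{-1}\partial_yG_E(x+i0)$. For a positive harmonic function in the upper half-plane, $G_E(x+iy)/y$ is nonincreasing in $y$. So the density is $\gtrsim G_E(a+i\rho)/\rho$ on $I$. Odd reflection across $I$ and (i) give the reverse bound on $\frac12I$. This proves (ii).

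The maximum principle gives $G_{[-1,1]}\circ T\le nG_E$, and $\{G_{[-1,1]}\le t\}$ is an ellipse with minor semi-axis $\sinh t$. This gives the first part of (iii). The second follows on letting $\Im z\to0$.

Finally, $\omega(5I)\lesssim G_{K\cup5I}(a+5i\rho)\le G_{K\cup I}(a+5i\rho)\lesssim\omega(I)$.
\end{proof}

\subsubsection{Upper bound}

\begin{lemma}\label{le:nodes}
Let $\deg f\le2D-2$. Suppose that for every set $A\subset\R\setminus K$ with $|A|\le N/2$ there is $s\in\cM(S)_{2D-2}$ with $s\le f$ on $K\cup A$. Then $f\in\cM(S)_{2D}$.
\end{lemma}
\begin{proof}
Otherwise some linear functional $\Lambda$ is nonnegative on $\cM(S)_{2D}$ and has $\Lambda(f)<0$. Adding a small multiple of integration over $K$, we may assume that $\Lambda$ is positive on nonzero squares. In degree at most $2D-1$ it then agrees with a Gauss quadrature, with $D$ real nodes and positive weights.

Suppose $g_j<0$ at exactly $n_j>0$ nodes. Let $u$ be the monic polynomial of degree $D-n_j$ that vanishes at the other nodes. The quadrature is negative on $u^2g_j$, so $\deg u^2g_j\ge2D$, that is, $2n_j\le\deg g_j$. Hence the set $A$ of nodes outside $K$ has at most $N/2$ elements. For the corresponding $s$ we get $\Lambda(f)\ge\Lambda(s)\ge0$, a contradiction.
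\end{proof}

The next lemma treats a single node.

\begin{lemma}\label{le:peak}
Let $I=[a-\rho,a+\rho]$ with $\rho>0$, and let $n\ge1$. There is $q\in\R[x]$ of degree $\lesssim m^2n^2/\omega(I)$ with $q(a)=1$ and
\[
(1+|x-a|/\rho)^n\,q(x)^2\le3/2\qquad(x\in K).
\]
\end{lemma}
\begin{proof}
Let $E=K\cup I$, which has at most $m$ bounded gaps. Let $T$ be the Chebyshev polynomial of $E$ of degree $\nu$, scaled so that $\max_E|T|=1$. We recall its structure; see \cite{csz17}. It has $\nu+1$ alternation points in $E$. Between two consecutive ones lies exactly one \emph{band}, that is, an interval mapped bijectively onto $[-1,1]$. The union of the bands is $E'=T^{-1}[-1,1]\supset E$, and each band has $\mu_{E'}$-mass $1/\nu$. A gap of $E$ contains no alternation point, so $\mu_{E'}(E'\setminus E)\le m/\nu$. Since $\mu_E$ is the balayage of $\mu_{E'}$ onto $E$, it follows that
\[
\mu_{E'}(\theta I)\ge\mu_E(\theta I)-m/\nu,\qquad\text{where }\theta=1/(20n).
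\]
By Lemma~\ref{le:pot}(ii), the right side is at least $2/\nu$ for some $\nu\asymp m/(\theta\,\omega(I))$. Then $\theta I$ contains a band, and hence a point $x_0$ with $|T(a)-T(x_0)|\ge1$. Put
\[
q_0(x)=\frac{T(x)-T(x_0)}{x-x_0}\cdot\frac{a-x_0}{T(a)-T(x_0)},\qquad y=\frac{|x-a|}{\rho}.
\]
We have $q_0(a)=1$, and $|q_0|\le4\theta/y$ at the points of $E$ with $y\ge2\theta$. On $\frac12I$, Lemma~\ref{le:pot}(iii) gives $|q_0|\lesssim\theta\nu\omega(I)\lesssim m$. So $|q_0|\le B$ on $E$ for some $B\lesssim m$.

The polynomial $q_1=\Theta_B(q_0)$ satisfies $|q_1|\le\min\{1,8\theta/y\}$ on $E$, and therefore $(1+y)q_1^2\le1+8\theta$. Since $(1+8\theta)^n\le\exp(2/5)<3/2$, we can take $q=q_1^n$.
\end{proof}

The nodes may be arbitrarily close to each other and to $K$. The following lemma lets us combine them regardless.

\begin{lemma}\label{le:round}
Let $Z\subset\R$ contain $1$ and have at most $N/2$ elements. There is $R\in\R[t]$ of degree $\lesssim N^3$ such that $R(1)=1$, $tR(t)^2\le1$ on $[0,3/2]$, and $tR(t)^2\in\{0,1\}$ on $Z$.
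\end{lemma}
\begin{proof}
By the pigeonhole principle, there is a partition $Z=Z_0\cup Z_1$ with $1\in Z_1\subset[3/4,5/4]$ and $\operatorname{dist}(Z_0,Z_1)\ge1/(4N)$. Put
\[
R_1(t)=1-\prod_{z\in Z_1}\Big(1-\prod_{w\in Z_0}\Theta_{6N}\Big(\frac{t-w}{z-w}\Big)^2\Big).
\]
This polynomial has degree $\lesssim N^3$. It equals $1$ on $Z_1$ and $0$ on $Z_0$, and it maps $[0,3/2]$ into $[0,1]$. With $U(t)=\prod_{z\in Z_1}(t-z)^2$, put
\[
R_2(t)=\frac1\pi\int_0^\infty\frac{1-U(t)/U(-s)}{t+s}\,\frac{ds}{\sqrt s}.
\]
This is a polynomial of degree less than $N$. For $t\in(0,3/2]$ and $s\ge0$ one has $0\le U(t)\le U(-s)$. Hence $0\le R_2(t)\le t^{-1/2}$, with equality on the right for $t\in Z_1$. Take $R=R_1R_2$.
\end{proof}

\begin{proposition}\label{pr:lineup}
One has $1+r(S)\lesssim N^8/\kappa(S)$.
\end{proposition}
\begin{proof}
Assume that $\kappa=\kappa(S)>0$. The polynomials of degree at most $2d$ that are nonnegative on $K$ form a closed pointed cone. Suppose that such a polynomial $p\neq0$ has a nonconstant real factor $w$ without roots in $K$. Then $p\pm\eta p/w$ lies in the cone for small $\eta$, so $p$ is not extreme. Every extreme element is therefore of the form $u^2f$ with $f\in\cF\cup\{1\}$, and it is enough to treat $f\in\cF$.

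Let $A$ be as in Lemma~\ref{le:nodes}, and let $x_1,\dots,x_l$ be its points where $f<0$. For each $i$, choose an index $j$ attaining $\rho=\rho_f(x_i)$. Since $\deg h_j\le2N$, factorization over $\C$ gives
\[
0\le h_j(x)/h_j(x_i)\le(1+|x-x_i|/\rho)^{2N}\qquad(x\in K).
\]
Put $\varphi_i=h_jq^2/h_j(x_i)$, where $q$ is given by Lemma~\ref{le:peak} for $I_f(x_i)$ and $n=2N$; take $q=1$ if $\rho=\infty$. Then $f\varphi_i$ is a square times $g_j$, and
\[
\varphi_i(x_i)=1,\qquad0\le\varphi_i\le3/2\ \text{ on }K,\qquad\deg\varphi_i\lesssim N^4/\kappa .
\]
Let $R$ be given by Lemma~\ref{le:round} for $Z=\varphi_i(A)$, and put $\psi_i=\varphi_iR(\varphi_i)^2$. Finally, let
\[
\psi=\sum_{i=1}^l\psi_i\prod_{i'<i}(1-\psi_{i'})^2 .
\]
On $K$ we have $0\le\psi\le1-\prod_i(1-\psi_i)\le1$. On $A$, the polynomial $\psi$ takes values in $\{0,1\}$, and it equals $1$ at every $x_i$. Thus $s=f\psi$ satisfies $s\le f$ on $K\cup A$. It is a sum of squares times constraints, each term of degree $\lesssim N^8/\kappa$. Lemma~\ref{le:nodes} concludes the proof.
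\end{proof}

\subsubsection{Lower bound}

The use of extremal polynomial inequalities for lower degree bounds goes back to Stengle \cite{st96}; see also \cite{sch11,hlm}.

\begin{proposition}\label{pr:linelow}
Let $f\in\cF\cap\cM(S)_{2D}$, and suppose that $f(a)\le0$ and $\rho_f(a)<\infty$. Then $(2D-\deg f)\,\omega(I_f(a))\gtrsim1/k$.
\end{proposition}
\begin{proof}
Write $f=\sum_{j\ge0}s_jg_j$. Every term vanishes at the roots of $f$, so $\varphi_j=s_jg_j/f$ is a polynomial. It has degree at most $n=2D-\deg f$, and $0\le\varphi_j\le1$ on $K$. The polynomial $f/\gcd(f,g_j)$ has simple real roots and divides $s_j\ge0$, so its square divides $s_j$. Hence $\varphi_j$ is $h_j$ times a nonnegative polynomial, where $h_0=f$.

Since $\sum_j\varphi_j=1$ and $\varphi_0(a)\le0$, some $j\ge1$ has $\varphi_j(a)\ge1/k$. For this index $h_j(a)>0$. So $\rho=\rho_f(a)$ is positive, and $\varphi=\varphi_j$ has a root in the disc $|z-a|\le\rho$.

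Let $I=I_f(a)$ and $H=\max_{K\cup I}|\varphi|$. We may assume that $n\omega(I)$ is below a small absolute constant. By Lemma~\ref{le:pot}, $|\Im\varphi|\lesssim Hn\omega(I)$ for $|z-a|\le2\rho$. On the disc $|z-a|\le\rho$ we then have $|\varphi'|\lesssim Hn\omega(I)/\rho$, and so $|\varphi|\lesssim Hn\omega(I)$ because of the root. In particular $H$ is not attained on $I$, so $H\le1$. Evaluation at $a$ gives $1/k\lesssim n\omega(I)$.
\end{proof}

Taking $D=\lceil\deg f/2\rceil+r(S)$ completes the proof of Theorem~\ref{th:line}. Its simplest case already shows the effect of small components.

\begin{corollary}
If $S=\{-\prod_i(x-a_i)(x-b_i)\}$, then $\kappa(S)\asymp\min_i\mu_K([a_i,b_i])$.
\end{corollary}
\begin{proof}
The roots of $h_1$ are the endpoints at which $f$ does not vanish. So each interval in \eqref{eq:kS} contains a component of $K$. Conversely, take $f=(x-b_{i-1})(x-a_i)$, or $f=x-a_1$ if $i=1$. Then $I_f(a_i)\subset5[a_i,b_i]$, and Lemma~\ref{le:pot}(iv) applies.
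\end{proof}

\subsection{Parametric families}\label{sec:family}

In this section $\eps\to0^+$, $L=\log(1/\eps)$, and constants may depend on the family.

\begin{theorem}\label{th:family}
Let the coefficients of $S_\eps$ be semialgebraic functions of $\eps$. Suppose that the feasible set is a union of $m$ disjoint compact intervals of positive length, and that every endpoint is a simple root of some constraint. Then
\[
1+r(S_\eps)\asymp\eps^{-\alpha}L^\beta
\]
for a rational number $\alpha\ge0$ and an integer $\beta\in\{0,\dots,m\}$. The order of finite convergence of POP \eqref{eq:nested} is $\asymp L^m$.
\end{theorem}

In particular, an unbounded excess order cannot grow more slowly than it does for \eqref{eq:hlm}.

\begin{proof}
\emph{Reduction to finitely many intervals.} The function $\rho_f$ is identically infinite or $1$-Lipschitz. By the assumption on the endpoints, it is positive on $\{f\le0\}$. Suppose that $f(a)\le0$ and $\rho=\rho_f(a)<\infty$. Some $h_j$ has a root $z$ with $|z-a|=\rho$. Let $a'$ be a point of $\{f\le0\}$ nearest to $z$. Then $|a-a'|\le2\rho$ and $\rho_f(a')\le3\rho$, so $I_f(a')\subset5I_f(a)$. There are finitely many such points $a'$. By Lemma~\ref{le:pot}(iv), it is therefore enough to show that $\omega(I)\asymp\eps^\alpha L^{-\beta}$ when $I=[a-\rho,a+\rho]$ depends semialgebraically on $\eps$.

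\emph{Scales.} Put $E=K\cup I$. Let $M(y)$ be the mean of $G_E$ on the circle $|z-a|=y$, and let $n(y)=\mu_E([a-y,a+y])$. Jensen's formula and Lemma~\ref{le:pot} give
\[
yM'(y)=n(y)\lesssim M(y)\asymp M(2y)\asymp G_E(a+iy),\qquad M(\rho)\asymp\omega(I).
\]
By Puiseux's theorem, all the lengths involved are comparable to rational powers of $\eps$. Consider the orders of magnitude of $\rho$ and of the distances from $a$ to the endpoints of $E$. Call such an order $y$ \emph{thick} if $E$ contains an interval of length $\asymp y$ within distance $O(y)$ of $a$. For thick $y$ and a large constant $c$, Lemma~\ref{le:pot}(ii) gives $n(cy)\asymp M(y)$.

Let $\rho=y_0\ll y_1\ll\dots\ll y_s$ be the thick orders. For the annulus $cy_i<|z-a|<y_{i+1}/c$ there are three possibilities.
\begin{enumerate}
\item[(a)] It meets $E$ in both of its real radii.
\item[(b)] It meets $E$ in exactly one real radius.
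\item[(c)] It meets $E$ in at most $m$ intervals, each of which is shorter than its distance to $a$ by a positive power of $\eps$.
\end{enumerate}
In cases (a) and (b), $G_E$ is positive and harmonic in a sector of opening $\pi$ or $2\pi$, and it vanishes on the sides. Separation of variables gives $M(y)\asymp Ay^\tau+By^{-\tau}$ with $A,B\ge0$, where $\tau=1$ or $\tau=1/2$ respectively. Since $M$ increases, $M(y_{i+1})/M(y_i)\asymp(y_{i+1}/y_i)^\tau$.

In case (c), Jensen's formula centered at a short interval at distance $y$ shows that its mass is $\lesssim M(y)/L$. Integrating $yM'=n$ from $cy_i$ gives $M(y)\lesssim Ln(y)$. So crossing a short interval multiplies $n$ by a bounded factor. Hence $n\asymp M(y_i)$ throughout the annulus, and $M(y_{i+1})/M(y_i)\asymp L$. The same argument beyond $y_s$ gives $M(y_s)\asymp n(\infty)=1$.

Multiplying the ratios gives $\omega(I)\asymp\eps^\alpha L^{-\beta}$, where $\beta$ is the number of annuli of type (c). For each of these, $y_{i+1}$ is comparable to the distance from $a$ to some component of $K$. Different annuli give different components, so $\beta\le m$. Theorem~\ref{th:line} now proves the first assertion.

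\emph{POP \eqref{eq:nested}.} Let $z=-1/(1-\eps)$, and let $J_-$ and $J_+$ be the left and right halves of $[z,-1]$. Every interval $I_f(a)$ in \eqref{eq:kS} contains $J_-$, $J_+$ or a component of $K$. To see this, use the first constraint if $a\le(z-1)/2$ or $a\ge b_m$, the second if $(z-1)/2\le a\le0$, and the constraint of the gap containing $a$ otherwise.

For $J_\pm$ the thick orders are $\eps,1,\eps^{-1},\dots,\eps^{1-m}$, and all $m$ annuli are of type (c). So $\omega(J_\pm)\asymp L^{-m}$. For a component of $K$ there are fewer annuli, again all of type (c). Hence $\kappa(S_\eps)\gtrsim L^{-m}$, and the order is $\lesssim L^m$.

For $f=x$ one has $\rho_f(-1)=\eps/(1-\eps)$, and in the same way $\omega(I_f(-1))\asymp L^{-m}$. By Proposition~\ref{pr:linelow}, the order is $\gtrsim L^m$.
\end{proof}

\subsection{Curves}

From now on, $N=\gen+e$, $\kappa=\kappa(C,P)$, and $Y$ is $C$ with the poles removed.

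\begin{theorem}\label{th:curve}
For every $C$ and $P$ as above,
\[
\frac1{2\kappa}\ \le\ r(C,P)\ \lesssim\ \frac{N^{5/2}}{\kappa}.
\]
\end{theorem}

The upper bound follows from Lemma~\ref{le:cnodes} and Proposition~\ref{pr:interp}, and the lower bound from Proposition~\ref{pr:curvelow}. The proof does not use the existence of SOS representations from \cite{sch03,sch18}.

\subsubsection{Upper bound}

The signature count in the next proof is of the kind used by Blekherman \cite{b12} and by Blekherman, Smith and Velasco \cite{bsv19}.

\begin{lemma}\label{le:cnodes}
Let $De\ge2\gen$ and $f\in\cA_{2D-2}$. Suppose that for every $\sigma$-invariant set $A\subset Y\setminus\Gamma$ with $|A|\le2N$ there is $s\in\Sigma_{D-1}$ with $s\le f$ on $\Gamma$ and $s=f$ on $A$. Then $f\in\Sigma_D$.
\end{lemma}
\begin{proof}
Otherwise, as in Lemma~\ref{le:nodes}, there is a functional $\Lambda$ on $\cA_{2D}$ that is positive on nonzero squares and has $\Lambda(f)<0$. Since $\dim\cA_D>\dim\cA_{D-1}$, there is a nonzero $q\in\cA_D$ with $\Lambda(q\cA_{D-1})=0$.

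The linear system $|DP|$ has no base points. By Bertini's theorem, a generic small perturbation of $q$ has polar divisor exactly $DP$ and $De$ distinct zeros. The annihilator of $q\cA_{D-1}$ varies continuously with $q$. After perturbing $\Lambda$ as well, we may thus assume that $q$ has these properties.

An element of $\cA_{2D-1}$ that vanishes at the zeros of $q$ lies in $q\cA_{D-1}$. Therefore
\[
\Lambda(h)=\sum_{q(z)=0}w_zh(z)\quad(h\in\cA_{2D-1}),\qquad w_{\sigma z}=\overline{w_z}.
\]
Let there be $n_+$ real nodes of positive weight, $n_-$ other real nodes, and $n_c$ conjugate pairs. The form $\sum w_zh(z)^2$ has positive index at most $n_++n_c$, and it is positive definite on $\cA_{D-1}$. By Riemann's inequality, $n_++n_c\ge(D-1)e-\gen+1$. Since $n_++n_-+2n_c=De$, we get $n_-+n_c<N$.

Approximate each of the $n_-$ real nodes by a conjugate pair, and apply the hypothesis to these pairs and the $n_c$ given ones. The set of $s\in\Sigma_{D-1}$ with $s\le f$ on $\Gamma$ is compact. In the limit we obtain such an $s$ that equals $f$ at all nodes other than the $n_+$ positive ones. Then $\Lambda(f)\ge\Lambda(s)\ge0$, a contradiction.
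\end{proof}

\begin{lemma}\label{le:disc}
A simple loop $\gamma$ in $X$ with $\omega(\gamma)<\kappa$ bounds a disc in $X$ that contains no pole.
\end{lemma}
\begin{proof}
The loop is null-homologous modulo $2$, so it bounds a compact subsurface $X_0\subset X$. A Brownian motion started in $X_0$ meets $\gamma$ before $\Gamma$. As $\omega(\gamma)<1$, there is no pole in $X_0$. Every loop $\gamma'\subset X_0$ therefore has $\omega(\gamma')\le\omega(\gamma)<\kappa$, and is null-homologous modulo $2$ in $X$. So the intersection form of $X_0$ modulo $2$ vanishes. A compact connected surface with one boundary component and this property is a disc.
\end{proof}

We now enclose any finite set in an open set of small harmonic measure.

\begin{lemma}\label{le:Psi}
Let $B$ be an effective $\sigma$-invariant divisor on $Y\setminus\Gamma$ of degree $b$, and let $\nu>b$. There is a $\sigma$-invariant function $\Psi$, continuous off $B$ and $P$, such that:
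\begin{enumerate}
\item[(i)] $\Delta\Psi=2\pi(B+\mu-\nu P)$, where $\mu\ge0$ is supported on $\Gamma\cap\{\Psi=0\}$, and $\Psi\le\nu G$;
\item[(ii)] $\omega(W)\le b/\nu$ for every compact set $W\subset\{\Psi<0\}\setminus\Gamma$;
\item[(iii)] $\int_{\{\Psi\le-1\}}\exp(-2\nu G)\,|\nabla G|^2\,dx\,dy\le\pi b/\nu^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu$ be the equilibrium measure of mass $\nu e-b$ on $\Gamma$ in the external field of the charge $B-\nu P$. This is the Gauss--Frostman problem \cite[Chapter I]{st97}, with a Green kernel of the compact surface $C$ in place of the logarithmic kernel. The solution is unique, hence $\sigma$-invariant. Frostman's conditions say that a suitably normalized solution of $\Delta\Psi=2\pi(B+\mu-\nu P)$ is nonpositive quasi-everywhere on $\Gamma$ and nonnegative on the support of $\mu$.

The curve $\Gamma$ is not thin at any of its points, so $\Psi\le0$ everywhere on it. Thus $\Psi=0$ on the support of $\mu$, and $\Psi$ is continuous by the continuity principle. The maximum principle in $\Omega$ gives $\Psi\le\nu G$. This proves (i).

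For (ii), choose $\eta>0$ with $\Psi<-\eta$ on $W$, and put $\Psi_\eta=\max\{\Psi,-\eta\}$. Its Riesz measure on $Y$ has mass $\nu e$ and agrees with $\mu$ on $\{\Psi>-\eta\}$. So its restriction $\mu'$ to $\Omega$ has mass at most $b$. Since $\Psi_\eta\ge-\eta$ on $\Gamma$, the Riesz decomposition in $\Omega$ gives
\[
\Psi_\eta\ge\nu G-\int G_\Omega(\cdot,w)\,d\mu'(w)-\eta .
\]
On $W$ the left side equals $-\eta$. Integrating against $\lambda_W$ and using \eqref{eq:omega}, we get $\nu\omega(W)\le\int v_W\,d\mu'\le b$.

For a regular value $t>0$ of $G$, put $W_t=\{\Psi\le-1,\ G=t\}$. The number $\frac1{2\pi}\int_{W_t}|\nabla G|\,ds$ is the sum, with weights $n_p$, of the harmonic measures of $W_t$ in $\{G>t\}$ seen from the poles. It is at most $\omega(W_t)\le b/\nu$. The coarea formula now gives (iii).
\end{proof}

We use H\"ormander's $L^2$ estimate \cite{h65} in the following form, which allows singular weights \cite{d82}. Let $\varrho$ be an area form on an open Riemann surface, given in local coordinates by $\exp(-\phi)\,dx\,dy$ with $\phi$ subharmonic. Let $\alpha=a\,d\bar z$ be a smooth form with $|a|^2\le H\Delta\phi$, where $H\ge0$ is measurable and $\Delta\phi$ stands for the absolutely continuous part of the Laplacian. If $\int H\varrho<\infty$, then $\bar\partial w=\alpha$ has a solution with
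\begin{equation}\label{eq:horm}
\int|w|^2\varrho\lesssim\int H\varrho .
\end{equation}

\begin{proposition}\label{pr:interp}
There is an integer $r\asymp N^{5/2}/\kappa$ with the following property. Let $f\in\cA_{2d}$ be nonnegative on $\Gamma$, and let $A\subset Y\setminus\Gamma$ be $\sigma$-invariant with $|A|\le2N$. Then some $s\in\Sigma_{d+r}$ satisfies $s\le f$ on $\Gamma$ and $s=f$ on $A$.
\end{proposition}
\begin{proof}
Assume $f\ne0$. By reflection, $(\partial G)^2$ is a meromorphic quadratic differential on $C$. It has double poles on the support of $P$, and no zeros on $\Gamma$ by Hopf's lemma. Hence $G$ has at most $2\gen-2+e$ critical points, counted with multiplicity, and $\log|\nabla G|$ is harmonic elsewhere on $Y$.

Let $B$ be the sum of the critical divisor and the points of $A$, so that $b=\deg B\le4N$. Put $\nu=\lfloor4N/\kappa\rfloor+1$. Let $\Psi$ be given by Lemma~\ref{le:Psi}, and let $V=\{\Psi<0\}\subset Y$.

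\emph{Step 1: factorization of $f$ on $V$.} The real zeros of $f$ have even order. So $\operatorname{div}f=E+\sigma E-2dP$ for an effective divisor $E$ of degree $de$. Choose $u$ on $C$ with
\[
\Delta u=2\pi(E-dP),\qquad u+u\circ\sigma=\log|f| .
\]
On the preimage of a small disc or half-disc in $C/\sigma$, consider the meromorphic functions $Q$ with
\begin{equation}\label{eq:Q}
|Q|=\exp u,\qquad QQ^*=f .
\end{equation}
They exist. Over an interior disc, choose $Q$ with $|Q|=\exp u$ on one sheet and define it as $f/Q^*$ on the other. Over a half-disc, choose any $Q$ with $|Q|=\exp u$; then $QQ^*/f$ is a unimodular constant that is positive on $\Gamma$, so it equals $1$. In both cases $Q$ is unique up to one unimodular constant.

Continuation of $Q$ thus defines a character of $H_1(C/\sigma;\Z)$. The group $H_1(V/\sigma;\Z)$ is generated by simple loops in $X$. They satisfy $\omega\le b/\nu<\kappa$, so they are contractible by Lemma~\ref{le:disc}. Hence \eqref{eq:Q} has a solution $Q$ on all of $V$, and it is holomorphic there.

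\emph{Step 2: extension.} Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. On $Y$ consider
\[
\alpha=Q\,\bar\partial(\chi\circ\Psi),\qquad
\varrho=\frac{\exp(-2\Psi-2u-2\nu G)}{1+\exp(2\Psi)}\,|\nabla G|^2\,dx\,dy .
\]
The local weight is
\[
\phi=2(\Psi-\log|\nabla G|)+2u+2\nu G+\log(1+\exp(2\Psi)).
\]
Its four terms are subharmonic; for the first one, this is because $B$ contains the critical divisor. On $\{-2\le\Psi\le-1\}$ the function $\Psi$ is harmonic, and the last term has Laplacian $\gtrsim|\nabla\Psi|^2$. We may therefore take $H\asymp\exp(2u)$ on that set and $H=0$ elsewhere. By \eqref{eq:horm} and Lemma~\ref{le:Psi}(iii), there is $w$ with $\bar\partial w=\alpha$ and $\int|w|^2\varrho\lesssim N/\nu^2$.

The function $F=(\chi\circ\Psi)Q-w$ is holomorphic on $Y$. The density of $\exp(2u)\varrho$ is locally bounded below, so $J=|F|\exp(-u)$ is locally square integrable. Hence $F$ vanishes on $E$ in $Y$, with multiplicities, and $J$ is continuous and subharmonic on $Y$. Near $a\in A$ the same density is at least a positive multiple of $|z-a|^{-2}$. So $w/Q=1-F/Q$ vanishes at $a$.

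From $\Psi\le\nu G$ and Lemma~\ref{le:Psi}(iii) we also get
\begin{equation}\label{eq:L2}
\int_YJ^2\exp(-6\nu G)\,|\nabla G|^2\,dx\,dy\lesssim N/\nu^2 .
\end{equation}
Near a pole $p$, this bounds the order of the pole of $F/Q$ by $3\nu n_p$, for any local solution $Q$ of \eqref{eq:Q}. We conclude that
\[
F\in\cA_{d+3\nu}\otimes\C,\qquad\psi:=FF^*/f\in\cA_{6\nu},
\]
and that $\psi=1$ on $A$ and $\psi=J^2$ on $\Gamma$.

\emph{Step 3: a uniform bound.} There is an interval $(t-\delta,t+\delta)\subset(0,1/\nu)$, with $\delta\asymp1/(N\nu)$, that contains no critical value of $G$. By the maximum principle on $\{G\le t\}$, some point $z_0$ with $G(z_0)=t$ has $J(z_0)\ge\max_\Gamma J$.

Use $G$ and its harmonic conjugate as coordinates. The component of $\{|G-t|<\delta\}$ containing $z_0$ becomes a flat cylinder $(t-\delta,t+\delta)\times\R/\ell\Z$, with area form $|\nabla G|^2dx\,dy$. It is disjoint from its conjugate, since otherwise $\sigma$ would act on it as a reflection and have fixed points.

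The middle circle thus projects to a simple loop $\gamma$ in $X$. Since $G$ is constant on $\gamma$, this loop bounds no disc without poles. Lemma~\ref{le:disc} gives $\omega(\gamma)\ge\kappa$. Let $W$ be the preimage of $\gamma$. The Dirichlet integral of $v_W$ equals $2\pi\lambda_W(W)$. It is at most $4\ell/\delta$, by comparison with the function equal to $1-|G-t|/\delta$ on the two cylinders and to $0$ elsewhere. By \eqref{eq:omega},
\[
\kappa\le t\,\lambda_W(W)\le\frac{2\ell}{\pi\delta\nu}.
\]
As $\nu\kappa>4N$, we obtain $\ell\ge2\delta$. So the flat disc of radius $\delta$ about $z_0$ is embedded. The mean value inequality and \eqref{eq:L2} give
\[
\max_\Gamma\psi\le J(z_0)^2\lesssim\delta^{-2}N/\nu^2\lesssim N^3 .
\]

\emph{Step 4: conclusion.} Choose $B_0\asymp N^{3/2}$ with $\psi\le B_0^2$ on $\Gamma$, and write $\Theta_{B_0}(t)=tR(t^2)$. Put
\[
s=FF^*R(\psi)^2=f\,\psi R(\psi)^2 .
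\]
Then $s\le f$ on $\Gamma$ and $s=f$ on $A$. Writing $F=F_1+iF_2$ with $F_1,F_2$ real shows that $s$ is a sum of two squares of elements of $\cA_{d+3\nu+6\nu\deg R}$. Finally, $\nu(1+\deg R)\lesssim N^{5/2}/\kappa$.
\end{proof}

Lemma~\ref{le:cnodes} with $D=d+r+\gen$ gives the upper bound in Theorem~\ref{th:curve}.

\subsubsection{Lower bound}

We use the following fact \cite[Section 2]{sch00}: every real divisor on $C$ of sufficiently large degree is linearly equivalent to an effective divisor supported on $\Gamma$.

\begin{proposition}\label{pr:curvelow}
Let $\gamma$ be nonzero in $H_1(X;\Z/2)$. For all large $d$ there is $f\in\cA_{2d}$, nonnegative on $\Gamma$, such that $f\in\Sigma_{d+r}$ implies $2r\,\omega(\gamma)\ge1$.
\end{proposition}
\begin{proof}
Choose a double cover of $C/\sigma$ whose sheets are exchanged along $\gamma$. Its pull-back is an unramified double cover $C'\to C$, with deck involution $\tau$. The conjugation lifts to an involution $\sigma'$ that commutes with $\tau$ and fixes every point of the preimage $\Gamma'$ of $\Gamma$.

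Let $y\neq0$ be a real meromorphic function on $C'$ with $y\circ\tau=-y$. Its divisor is the pull-back of a real divisor $E_0$ of degree zero. For large $d$, the divisor $E_0+dP$ is equivalent to an effective divisor $E$ supported on $\Gamma$. After multiplying $y$ by a real function on $C$, we may assume that $E_0=E-dP$. Then $f=y^2$ lies in $\cA_{2d}$ and is nonnegative on $\Gamma$.

Suppose $f=\sum_iq_i^2$ with $q_i\in\cA_{d+r}$. The functions $\xi_i=q_i/y$ are real and odd under $\tau$, and $\sum_i\xi_i^2=1$. They are thus bounded on $\Gamma'$, so their polar divisors are at most the pull-back of $rP$. At every point where the vector $\xi=(\xi_i)$ is finite,
\[
|\Re\xi|^2=1+|\Im\xi|^2,\qquad\Re\xi\cdot\Im\xi=0 .
\]
Let $W\subset C'$ be the preimage of $\gamma$. Fix $z_0\in W$, and put
\[
F=\frac{\xi\cdot\Re\xi(z_0)}{|\Re\xi(z_0)|^2}.
\]
Then $F$ is real and odd, $F(z_0)=1$, and $F(\Gamma')\subset[-1,1]$.

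The lift of $\gamma$ that starts at $z_0$ ends at $\tau z_0$ or at $\sigma'\tau z_0$. Its image under $F$ is therefore a path from $1$ to $-1$. Let $Z\subset F(W)$ be the union of this path and its complex conjugate. The closed curve they form has odd winding number about every point of $[-1,1]\setminus Z$. So the Green function $G_Z$ of the unbounded component of $\C\setminus Z$, extended by zero, vanishes on $[-1,1]$.

The function $G_Z\circ F$ is nonnegative and vanishes on $\Gamma'$. Its Riesz measure $\mu$ is the pull-back under $F$ of the equilibrium measure of $Z$. Since $Z\subset F(W)$, we have $\mu(W)\ge1$. The Riesz decomposition in $\Omega'=C'\setminus\Gamma'$ gives
\[
\int G_{\Omega'}(\cdot,w)\,d\mu(w)\le r\sum_{p'}n_pG_{\Omega'}(\cdot,p'),
\]
where $p'$ runs over the two points above each pole $p$. Integrate against the capacitary measure of $W$. Its potential is the pull-back of the hitting probability of $\gamma$, and it equals $1$ on $W$. We obtain $1\le\mu(W)\le2r\,\omega(\gamma)$.
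\end{proof}

Such loops exist because $H_1(X;\Z/2)$ has dimension $\gen\ge1$. The proposition gives $r(C,P)\ge1$ and $2r(C,P)\inf_\gamma\omega(\gamma)\ge1$. This completes the proof of Theorem~\ref{th:curve}.

\section{Discussion and further remarks}

\paragraph{Choice of the description}
By \eqref{eq:kS}, an infeasible point is expensive only when \emph{every} constraint that excludes it gives a polynomial $h_j$ with a nearby root. Here nearness is measured by harmonic measure. Adding a redundant constraint can only enlarge the intervals $I_f(a)$. The finitely many points $a'$ in the proof of Theorem~\ref{th:family} show where such a constraint is needed. Adding all of $\cF$, which consists of the products of the natural generators of $K$ \cite{marshall08}, gives excess order zero.

\paragraph{Connected components and bit size}
In \eqref{eq:nested}, the additional components are far from the minimizer, and their gaps are described by natural generators. Each of them still multiplies the order by $\log(1/\eps)$, because it absorbs most Brownian paths before they reach the defect at $-1$.

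A defect close to the feasible set costs more. Consider
\[
\min_{x\in\R}\ x\quad\text{s.t.}\quad1-x^2\ge0,\quad(x+1)^2-\eps^2\ge0 .
\]
Each interval in \eqref{eq:kS} contains $K=[-1+\eps,1]$ or one half of $[-1-\eps,-1]$, and $\rho_f(-1)=\eps$ for $f=x+1-\eps$. For these short intervals there is a single annulus, of type (b). So the order is $\asymp\eps^{-1/2}$. Thus two univariate quadratic constraints can force an order that is exponential in the bit size. A square-root lower bound of this kind appears for genus one curves in \cite{sch11}.

\paragraph{Denominators}
If SOS multipliers are allowed, the degrees of certificates on a smooth curve are bounded in terms of its degree and genus alone \cite{bsv19}. Theorem~\ref{th:curve} shows that a single conformal invariant accounts for the whole cost of removing the multiplier, up to polynomial factors.

\paragraph{Scope}
The excess order is a worst case over objectives, and a particular objective may be much easier. On a curve, the degree $d$ in Proposition~\ref{pr:curvelow} depends on the threshold for totally real divisors, which may be large. When $\Gamma$ has at least $\gen$ components, that threshold is at most $2\gen-1$ \cite{monnier03}, so $d=\gen$ suffices. We have not tried to optimize the exponents $8$ and $5/2$. Feasible sets with isolated points and singular curves are not covered.

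\end{document}
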